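\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf{1}}

\title{The Exact Threshold for a Limiting Density in an Explosive Autoregression under Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

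\begin{abstract}
The scaled least-squares estimator of an explosive root $\rho$ converges to a ratio $y/z$ of a backward and a forward average of the innovations. We determine when this limit has a density. Let $I_y$ and $I_z$ be the conditional mutual informations between each average and its leading innovation. Provided neither average is discrete, the limit is absolutely continuous if $I_y+I_z>\log|\rho|$. Otherwise it is singular, including at equality. The dependence assumption has no rate. It covers all iid innovations and all absolutely regular discrete innovations of finite variance. Fair coin tosses give a density exactly when $|\rho|<4$, and serial dependence moves this threshold. If the innovations also obey an invariance principle, every root sufficiently close to $+1$ gives a density.
\end{abstract}

\section{Introduction}
We give a necessary and sufficient condition for the least-squares estimator of an explosive autoregression to have a limiting density. The condition compares the rate at which the process explodes with the rate at which the innovations supply information. It requires neither a smooth innovation distribution nor a rate of mixing.

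The limit theory goes back to \citet{Whi} and \citet{And}. The estimation error, scaled by $\rho^T$, tends to a multiple of $y/z$, where $y$ and $z$ are independent geometrically weighted sums of innovations. No central limit theorem acts on these sums, so they retain the fine structure of the innovation process. \citet{Blu} extends the convergence to $\alpha$-mixing innovations, assuming $z\neq0$, and shows that Gaussian ARMA innovations still give a Cauchy limit. That paper leaves open what kind of distribution arises for other innovations.

If $y$ has a density, so does $y/z$. The difficulty lies with innovations such as counts, signs or rounded shocks, for which $y$ and $z$ may both be singular. For fair coin tosses they are Bernoulli convolutions, whose type depends on the arithmetic of $\rho$. They have a density for almost every $\rho\in(1,2)$ \citep{Sol}, but are singular at Pisot numbers in that interval \citep{Erd} and for all $\rho>2$. We show that the ratio obeys a much simpler rule.

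The closest earlier work is in fractal geometry, where $y/z$ is a radial projection of the point $(y,z)$. \citet{HS} bound the dimension of nonlinear images through linear projections of small pieces. \citet[Conjecture 4.2]{Yu} conjectures that a product of two missing-digit sets, of total dimension above one, has radial projections of positive length. \citet{BY} prove that the arithmetic product of two self-similar sets has positive length when both dimensions exceed $0.765\ldots$. More recently, \citet{ARW} and \citet{JS} obtain absolute continuity for projections of certain self-conformal and self-similar measures, using quantitative renewal or mixing estimates. At dimension exactly one, \citet{SS} show that a planar self-similar set with the open set condition, not contained in a line, has null radial projections.

For iid innovations with finitely many values, our problem belongs to this literature, and we claim no novelty for linearizing small pieces and summing over scales. The contribution is an exact dichotomy for dependent processes. Here the measures need not be self-similar, and no quantitative mixing or large deviation estimate is available. Moreover, the early innovations determine the direction in which a small piece is projected, and they also affect the shape of that piece. We control this interaction with a Hellinger argument that needs no rate. We also settle the critical case without any separation condition.

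Section \ref{sec:results} states the main theorem and examines its assumptions. Section \ref{sec:imp} computes the threshold for discrete innovations and treats roots close to unity. All proofs are in the appendix.

\section{Results}\label{sec:results}

\subsection{Definitions}
Consider
\begin{equation}
x_t=\rho x_{t-1}+\epsilon_t,\qquad |\rho|>1,
\end{equation}
with an arbitrary constant initial value $x_0$. Write $\beta:=\rho^{-1}$ and $\hat\rho:=\sum_{t=1}^Tx_tx_{t-1}/\sum_{t=1}^Tx_{t-1}^2$.

\begin{assumption}\label{ass:stat}
The process $(\epsilon_t)_{t\in\mathbb Z}$ is strictly stationary and $\alpha$-mixing, with $0<\operatorname{var}(\epsilon_t)<\infty$.
\end{assumption}

Let $(\epsilon_t')$ be an independent copy of $(\epsilon_t)$. The backward and forward averages are
\begin{equation}
y:=\sum_{t=1}^\infty\beta^{t-1}\epsilon'_{1-t},\qquad
z:=\rho x_0+\sum_{t=1}^\infty\beta^{t-1}\epsilon_t .
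\end{equation}
By \citet[Theorems 2.2--2.3 and Lemma 2.6]{Blu}, Assumption \ref{ass:stat} and $\PP(z=0)=0$ imply
\begin{equation}\label{eq:limit}
\frac{\rho^T}{\rho^2-1}(\hat\rho-\rho)\overset{D}{\to}\frac yz .
\end{equation}

Let $\KL$ denote Kullback--Leibler divergence and $\mathcal L(\cdot\mid\cdot)$ a conditional law. Define the conditional mutual informations
\begin{align*}
I_z&:=I(\epsilon_1;z\mid\epsilon_t,\,t\le0)
=\E\,\KL\big(\mathcal L(z\mid\epsilon_t,\,t\le1)\,\big\|\,\mathcal L(z\mid\epsilon_t,\,t\le0)\big),\\
I_y&:=I(\epsilon_0';y\mid\epsilon_t',\,t\ge1).
\end{align*}
They depend on $\rho$ but not on $x_0$. For iid Gaussian innovations both equal $\log|\rho|$.

\subsection{The Type of the Limit Distribution}
We need two further assumptions.

\begin{assumption}\label{ass:ac}
The joint law of $(\epsilon_t)_{t\le0}$ and $(\epsilon_t)_{t\ge1}$ is absolutely continuous with respect to the product of their marginal laws.
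\end{assumption}

\begin{assumption}\label{ass:nd}
Neither $y$ nor $z$ has a discrete distribution.
\end{assumption}

\begin{remark}
Assumption \ref{ass:ac} places no bound or moment condition on the Radon--Nikodym derivative. Assumption \ref{ass:nd} removes a degenerate case, in which the ratio, if defined, is a countable mixture of multiples of $y$ or of $1/z$. Both assumptions hold for all iid innovations satisfying Assumption \ref{ass:stat}; see Section \ref{sec:prop}.
\end{remark}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:stat}--\ref{ass:nd}, the convergence \eqref{eq:limit} holds and $y/z$ has no atoms. The following are equivalent:
\begin{enumerate}
\item[(i)] $y/z$ has a Lebesgue density;
\item[(ii)] $I_y+I_z>\log|\rho|$;
\item[(iii)] the law of $(y,z)$ is not concentrated on a Borel set of Hausdorff dimension at most one.
\end{enumerate}
If they fail, the law of $y/z$ is singular with respect to Lebesgue measure.
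\end{theorem}

\begin{remark}
The limit is therefore never a mixture of a density and a singular part, and its type does not depend on $x_0$. There is no exceptional set of parameters. The theorem applies to every $\rho$ for which the assumptions hold.
\end{remark}

\begin{remark}
The proof that (ii) implies (i) runs as follows. Given the $n$ leading innovations in each average, $y/z$ is nearly a linear projection of the remaining ones. The slope of that projection is nearly $y/z$ itself. Regularity of $y/z$ thus keeps the slope away from exceptional directions, which in turn improves the regularity of $y/z$. Iterating shows that its law has dimension one. To obtain a density, we show that its conditional laws become flat on successive scales with summable squared Hellinger errors. Summability comes from a convergent likelihood-ratio martingale, which is why no mixing rate is needed.
\end{remark}

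\subsection{Sufficient Conditions for Assumptions \ref{ass:ac} and \ref{ass:nd}}\label{sec:prop}
A stationary process is \emph{absolutely regular}, or $\beta$-mixing, if the total variation distance between the joint law of $(\epsilon_t)_{t\le0}$ and $(\epsilon_t)_{t>g}$ and the product of their laws vanishes as $g\to\infty$. This implies $\alpha$-mixing.

\begin{lemma}\label{lem:suff}
A stationary process satisfies Assumption \ref{ass:ac} if it is
\begin{enumerate}
\item[(i)] iid, or
\item[(ii)] absolutely regular with countably many values, or
\item[(iii)] Markov of finite order with a Lebesgue transition density.
\end{enumerate}
\end{lemma}

Part (ii) is a standard feature of weak Bernoulli processes; compare \citet{Led}. It covers every function of a stationary, irreducible, aperiodic Markov chain with countably many states.

\begin{lemma}\label{lem:atoms}
Under Assumptions \ref{ass:stat}--\ref{ass:ac}, each of $y,z$ is either discrete or free of atoms. Assumption \ref{ass:nd} holds if $I_y,I_z>0$. It holds for every $\rho$ if the two laws in Assumption \ref{ass:ac} are equivalent.
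\end{lemma}

\begin{remark}
The two laws are equivalent in case (i) of Lemma \ref{lem:suff}, and in case (iii) if the transition density is positive. Hence $\PP(z=0)=0$ for conditionally Gaussian ARCH($q$) innovations satisfying Assumption \ref{ass:stat}. These fall outside the sufficient conditions of \citet{Blu}.
\end{remark}

Mixing alone does not give the dichotomy, as the next example shows.

\begin{example}
Let $u_t$ be iid, equal to $1$ with probability $1/2$ and uniform on $(0,1)$ otherwise. Take $x_0=0$ and
\[
\epsilon_t=(1+\beta^2)u_t-\beta u_{t-1}-\beta u_{t+1}.
\]
This process is bounded and $2$-dependent. The averages telescope to $z=u_1-\beta u_0$ and $y=u_0'-\beta u_1'$. Assumptions \ref{ass:stat} and \ref{ass:nd} hold, and so does \eqref{eq:limit}. Yet $y/z$ has an atom of mass $1/16$ at $1$ and is otherwise absolutely continuous. Thus Assumption \ref{ass:ac} cannot be dropped.
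\end{example}

\section{Implications}\label{sec:imp}
We now evaluate condition (ii) of Theorem \ref{thm:main} in two settings.

\subsection{Results for Discrete Innovations}
For innovations with finitely many values, let $H:=H(\epsilon_1\mid\epsilon_t,\,t\le0)$ be the entropy rate.

\begin{corollary}\label{cor:finite}
Let the innovations be stationary and absolutely regular with $H>0$. Suppose they take values in a finite set of diameter $a$ and smallest gap $b$, and that $|\rho|>1+a/b$. Then \eqref{eq:limit} holds. The limit has a density if $|\rho|<e^{2H}$ and is singular if $|\rho|\ge e^{2H}$.
\end{corollary}

\begin{corollary}\label{cor:dice}
Let the innovations be iid and uniform on $N\ge2$ equally spaced points. The limit in \eqref{eq:limit} has a density if $1<|\rho|<N^2$ and is singular if $|\rho|\ge N^2$.
\end{corollary}

\begin{remark}
Anderson's $t$-statistic has the limit $\operatorname{sign}(z)\sqrt{1-\beta^2}\,y$. For $N<|\rho|<N^2$ this limit lies in a Lebesgue null set, although the limit of the estimator has a density. Studentizing can therefore change the type of the limit.
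\end{remark}

\begin{example}
Let $\epsilon_t=\pm1$ be a stationary Markov chain that changes sign with probability $q\in(0,1)$. Its marginal distribution is the same for all $q$. For $|\rho|>2$, Corollary \ref{cor:finite} gives a density exactly when
\[
|\rho|<q^{-2q}(1-q)^{-2(1-q)}.
\]
At $\rho=3$ the limit has a density for $q=1/4$ and is singular for $q=1/5$. In contrast, Gaussian ARMA dependence leaves the Cauchy limit unchanged \citep[Proposition 3.1]{Blu}.
\end{example}

\subsection{Roots Close to Unity}
Explosive roots in applications are usually only slightly above one. We say that the \emph{invariance principle} holds if $n^{-1}\operatorname{var}(\sum_{t=1}^n\epsilon_t)\to\omega^2\in(0,\infty)$ and $(\omega^2n)^{-1/2}\sum_{t=1}^{\lfloor nu\rfloor}(\epsilon_t-\E\epsilon_t)$, $0\le u\le1$, converges weakly to standard Brownian motion.

\begin{theorem}\label{thm:near}
Suppose Assumptions \ref{ass:stat}--\ref{ass:ac} and the invariance principle hold. Then there is a $\rho_0>1$ such that, for every $\rho\in(1,\rho_0)$ and every $x_0$, the convergence \eqref{eq:limit} holds and the limit has a density.
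\end{theorem}

The root is fixed as $T\to\infty$. The theorem applies, in particular, to every non-degenerate iid distribution of finite variance.

\section{Conclusion}
Under a dependence condition without a rate, and when neither average is discrete, the limit distribution of the explosive least-squares estimator is either absolutely continuous or singular. The inequality $I_y+I_z>\log|\rho|$ decides which. For well separated discrete innovations it reads $|\rho|<e^{2H}$, and under an invariance principle it holds for all roots near $+1$. We have not determined the smoothness of the density. Nor do we know whether the theorem extends to finitely valued innovations that are $\alpha$-mixing but not absolutely regular.

\appendix
\section{Proofs}

\subsection{Preliminary Results}
Balls $B(x,r)$ are closed, and \emph{length} means one-dimensional Hausdorff measure. We write $\hat\mu(u)=\int e^{iu\cdot x}\mu(dx)$, and $\phi\mu$ for the image of $\mu$ under a map $\phi$. We use three classical facts from \citet{Mat}.

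\begin{itemize}
\item[(G1)] (Theorems 2.12, 2.17, 2.19.) Let $\mu,\nu$ be Radon measures on $\R^p$. For $\mu$-almost every $x$, the ratio $\nu(B(x,r))/\mu(B(x,r))$ converges as $r\to0$ to the density of the $\mu$-absolutely continuous part of $\nu$. The set where its supremum over $r$ exceeds $u$ has $\mu$-measure at most $C_p\nu(\R^p)/u$.
\item[(G2)] (Theorem 6.9.) For finite $\mu$, the set where $\limsup_{r\to0}r^{-1}\mu(B(x,r))>0$ has $\sigma$-finite length. If $\sup_rr^{-s}\mu(B(x,r))<\infty$ for $\mu$-almost every $x$, then $\mu$ vanishes on sets of Hausdorff dimension less than $s$.
\item[(G3)] (Besicovitch; Theorems 15.6, 15.21, 18.1.) From a planar Borel set of $\sigma$-finite length one can remove countably many regular $C^1$ arcs so that almost every orthogonal projection of the remainder is Lebesgue null.
\end{itemize}

\begin{lemma}\label{lem:cover}
For finite measures $\mu,\nu$ on $\R^p$ with $p\le2$, and for $r>0$,
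\[
\int\frac{\nu(B(x,r))}{\mu(B(x,r))}\,\mu(dx)\le9\,\nu(\R^p).
\]
\end{lemma}
\begin{proof}
By Fubini's theorem the integral equals $\int\nu(dx')\int_{B(x',r)}\mu(B(x,r))^{-1}\mu(dx)$. Cover $B(x',r)$ by nine sets of diameter at most $r$. Each contributes at most one to the inner integral.
\end{proof}

For finite measures let $\He(\mu,\nu):=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Its square root is a metric. The quantity $\He$ is jointly convex, is at most $\int|d\mu-d\nu|$, and does not increase under a common Markov kernel or restriction.

Given nested grids on $\R$ with meshes $r_i\downarrow0$, let $T_i\mu$ be the density obtained by spreading the $\mu$-mass of each cell of grid $i$ uniformly over that cell. The next lemma is a variant of the Hellinger criterion of \citet{KLS}. Its filtration need not be generated by the grids.

\begin{lemma}[Density criterion]\label{lem:crit}
Let $\Theta$ be a real random variable, $(\mathcal G_i)$ a filtration and $\eta_i:=\mathcal L(\Theta\mid\mathcal G_i)$. If $\sum_i\He(T_{i+1}\eta_i,T_i\eta_i)<\infty$ almost surely, then $\Theta$ has a density.
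\end{lemma}
\begin{proof}
Denote the summands by $u_i$. Fix $L$ and put $E_i:=\{u_1+\dots+u_i\le L\}\in\mathcal G_i$. The measures $\mu_i:=\PP(\Theta\in\cdot\,,E_i)=\E[\one_{E_i}\eta_i]$ decrease to a measure $\mu_\infty$. By convexity,
\[
\He(T_{i+1}\mu_i,T_i\mu_i)\le\varepsilon_i:=\E[\one_{E_i}u_i],\qquad\sum_i\varepsilon_i\le L.
\]
For $M>0$ the function $\Phi(x):=x^2/(x+M)$ is increasing on $[0,\infty)$, and
\[
\Phi(b)-\Phi(a)-\Phi'(a)(b-a)=\frac{M^2(b-a)^2}{(a+M)^2(b+M)}\le\frac{(b-a)^2}{a+b}\le2(\sqrt b-\sqrt a)^2 .
\]
Take $a=T_i\mu_i$ and $b=T_{i+1}\mu_i$, and integrate. The linear term integrates to zero on each cell of grid $i$. Since $\mu_{i+1}\le\mu_i$, we get $\int\Phi(T_{i+1}\mu_{i+1})\le\int\Phi(T_i\mu_i)+2\varepsilon_i$. Now $\Phi(x)\ge x/2$ for $x\ge M$, and $T_i\mu_i\le1/r_i$. Hence, for $j\ge i$,
\[
\frac12\int_{\{T_j\mu_\infty\ge M\}}T_j\mu_\infty\le\int\Phi(T_j\mu_j)\le\frac1{Mr_i}+2\sum_{l\ge i}\varepsilon_l .
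\]
Choosing first $i$ and then $M$ large shows that $(T_j\mu_\infty)_j$ is uniformly integrable. Its weak limit $\mu_\infty$ is therefore absolutely continuous. Let $L\to\infty$.
\end{proof}

\subsection{Proofs of Section \ref{sec:prop}}
\subsubsection{Proof of Lemma \ref{lem:suff}}
Let $P_-$ and $P_+$ be the laws of the past and the future. It suffices to dominate their joint law by $P_-\otimes\kappa$ for some $\sigma$-finite $\kappa$. Indeed, the density then vanishes almost everywhere on $\{dP_+/d\kappa=0\}$, so $\kappa$ can be replaced by $P_+$.

Case (i) is immediate. In case (iii), with order $q$, let $\kappa$ be Lebesgue measure on the first $q$ coordinates followed by the transition kernel.

In case (ii), let $\kappa_g$ be the product of counting measure on the first $g$ coordinates and the law of $(\epsilon_t)_{t>g}$. Let $\kappa$ be a probability measure dominating every $\kappa_g$, and let $E$ be $P_-\otimes\kappa$-null. Take the union of the sections of $E$ over the countably many values of $(\epsilon_1,\dots,\epsilon_g)$. This union is null for the product of the laws of $(\epsilon_t)_{t\le0}$ and $(\epsilon_t)_{t>g}$. So $\PP(E)$ is at most the total variation distance in the definition of absolute regularity. Let $g\to\infty$. \qed

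\subsubsection{Proof of Lemma \ref{lem:atoms}}
The assumptions are invariant under time reversal, so we treat only $z$. Put $Z_k:=\sum_{t\ge1}\beta^{t-1}\epsilon_{k+t}$, and let $p_k$ be the largest point mass of $\mathcal L(Z_k\mid\epsilon_t,\,t\le k)$.

Suppose $\PP(z=c)>0$. On $\{z=c\}$ we have $p_k\ge\PP(z=c\mid\epsilon_t,\,t\le k)\to1$. As $(p_k)$ is stationary and ergodic, $\E p_0=1$. Hence $z=\zeta$ almost surely, where $\zeta$ is a function of $(\epsilon_t)_{t\le0}$. In particular $I_z=0$.

Under $P_-\otimes P_+$, the event that $z=\zeta$ and this value is not an atom of $z$ is null. By Assumption \ref{ass:ac} it is also $\PP$-null, so $z$ is discrete. If the two laws are equivalent, then $z=\zeta$ also holds under the product law, which makes $z$ constant. Then $\epsilon_1=Z_0-\beta Z_1$ is constant, contrary to Assumption \ref{ass:stat}. \qed

\subsection{Information and Small Balls}
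Assumptions \ref{ass:stat}--\ref{ass:nd} are in force until the end of Section \ref{sec:mainproof}. By Lemma \ref{lem:atoms}, $y$ and $z$ have no atoms. Put
\[
\lambda:=|\beta|,\qquad d:=\frac{I_y+I_z}{\log|\rho|},\qquad\xi_t:=(\epsilon'_{1-t},\epsilon_t),\qquad\F_n:=\sigma(\xi_t:t\le n).
\]
We work on the sequence space of $(\xi_t)$, with shift $\tau$. As a product of two mixing shifts, $\tau$ is mixing, so all its positive powers are ergodic. Write
\[
V_n:=\sum_{t\ge1}\beta^{t-1}\xi_{n+t},\qquad X:=(y,z)=S_n+\beta^nV_n ,
\]
where $S_n=(S_n^y,S_n^z)$ is $\F_n$-measurable. Let $m$ be the law of $V_0$, and let $m_n:=\mathcal L(V_n\mid\F_n)$ and $\nu_n:=\mathcal L(X\mid\F_n)$.

Let $\Theta:=y/z$ have law $\eta$. Put $\Theta_n:=S_n^y/S_n^z$ and $\pi_\theta(v):=v_1-\theta v_2$. Quotients by $S_n^z$ are set to zero when $S_n^z=0$, which almost surely happens only finitely often. When $S_n^z\neq0$,
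\begin{equation}\label{eq:ident}
z(\Theta-\Theta_n)=\beta^n\pi_{\Theta_n}(V_n),\qquad S_n^z(\Theta-\Theta_n)=\beta^n\pi_\Theta(V_n).
\end{equation}

Let $\Q_n$ be the law under which $(\xi_t)_{t\le n}$ and $(\xi_t)_{t>n}$ keep their marginal laws but are independent. By Assumption \ref{ass:ac}, $h_n:=d\PP/d\Q_n=h_0\circ\tau^n$ exists. Since $\PP=\Q_n$ on $\F_n$, every $\phi\ge0$ satisfies
\begin{equation}\label{eq:decouple}
\E[\one\{h_n\le M\}\,\phi\mid\F_n]\le M\,\E_{\Q_n}[\phi\mid\F_n].
\end{equation}
Also $m_0\ll m$, so (G1) gives
\begin{equation}\label{eq:f}
f:=\frac{dm_0}{dm}(V_0)=\lim_{r\to0}\frac{m_0(B(V_0,r))}{m(B(V_0,r))}\in(0,\infty)\quad\text{a.s.}
\end{equation}

For integers $l\ge0$ and $n\ge1$ define $a_l:=\log m_0(B(V_0,\lambda^l))$, $D:=\limsup_l|\rho|^le^{a_l}$ and
\[
G_{n,l}:=a_l\circ\tau^n-a_{n+l}=\log\frac{\nu_n(B(X,\lambda^{n+l}))}{\nu_0(B(X,\lambda^{n+l}))}.
\]
Parts (i) and (ii) of the next lemma adapt the telescoping argument of \citet{FH}. Part (iii) is needed for the critical case.

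\begin{lemma}\label{lem:dim}
The following hold almost surely.
\begin{enumerate}
\item[(i)] $G_n:=\lim_lG_{n,l}$ exists in $(-\infty,\infty]$, $G_n=\sum_{k=0}^{n-1}G_1\circ\tau^k$, and $\E G_1=d\log|\rho|$.
\item[(ii)] If $0<s<d$, then $\sup_{r>0}r^{-s}m_0(B(V_0,r))<\infty$.
\item[(iii)] If $d\le1$, then $e^{G_n}=(d\nu_n/d\nu_0)(X)$, $e^{G_n}D=|\rho|^nD\circ\tau^n$, and $D>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Given $\F_n$, $X$ has law $\nu_n$. By (G1) the limit exists, and $e^{-G_n}$ is the density at $X$ of the $\nu_n$-absolutely continuous part of $\nu_0$. Thus $\E G_1=\E\KL(\nu_1\|\nu_0)$. This equals $I_y+I_z$, because $\nu_0$ and $\nu_1$ are product measures. Additivity follows by letting $l\to\infty$ in
\begin{equation}\label{eq:tele}
G_{n,l}=\sum_{k=0}^{n-1}G_{1,\,l+n-1-k}\circ\tau^k .
\end{equation}

(ii) Let $g_l:=\inf_{j\ge l}G_{1,j}$. By (G1), $\PP(g_0<-u)\le Ce^{-u}$. Monotone convergence therefore gives $\E g_l\uparrow\E G_1$. By \eqref{eq:tele} and $a_l\le0$, we have $-a_{n+l}\ge\sum_{k=0}^{n-1}g_l\circ\tau^k$. Apply the ergodic theorem and let $l\to\infty$. This gives $\liminf_n(-a_n/n)\ge d\log|\rho|$, which implies (ii).

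(iii) Here $G_n$ is integrable, so $\nu_n\ll\nu_0$, and the first identity follows. The second follows by taking upper limits in the definition of $G_{n,l}$.

Suppose $\PP(D=0)>0$. Choose $c$ with $2p:=\PP(D=0,\ a_0\ge-c)>0$. For any $L>c$ there is an $N$ such that
\[
E:=\{a_0\ge-c,\ \ a_l\le-l\log|\rho|-L\text{ for all }l\ge N\}
\]
has probability at least $p$. Let $R$ be the first return time to $E$ under $\tau^N$. On $E$,
\[
G_{RN,0}\ge RN\log|\rho|+L-c .
\]
By Lemma \ref{lem:cover},
\[
\E[e^{G_{n,0}-G_n}\mid\F_n]\le\int\frac{\nu_n(B(x,\lambda^n))}{\nu_0(B(x,\lambda^n))}\,\nu_0(dx)\le9 .
\]
Hence $W:=\sum_{j\ge1}j^{-2}e^{G_{jN,0}-G_{jN}}$ has $\E W\le15$. On $E$ we obtain
\[
G_{RN}\ge RN\log|\rho|+L-c-2\log R-\log W .
\]
Kac's formula for the ergodic map $\tau^N$ gives $\E[\one_ER]=1$ and $\E[\one_EG_{RN}]=\E G_N=Nd\log|\rho|$. Integrating over $E$ and using $\log u\le u$,
\[
Nd\log|\rho|\ge N\log|\rho|+(L-c)p-17 .
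\]
For large $L$ this contradicts $d\le1$.
\end{proof}

\subsection{Absolute Continuity above the Threshold}
Assume $d>1$. Fix $1<s<\min(d,2)$ and $\delta>0$. In this section \emph{eventually} means almost surely for all sufficiently large $n$. Constants $C$ do not depend on $n$ or on other running indices. In statements that hold eventually, they may depend on the sample point.

We repeatedly use a consequence of the ergodic theorem. If $\PP(E)>0$ and $0\le a<b$, the number of visits of the shift orbit to $E$ at times in $[an,bn]$ is $(b-a)\PP(E)n+o(n)$. In particular, the gap between visits near time $n$ is $o(n)$.

Define
\[
V_n^\circ:=\sum_{t=1}^n\beta^{t-1}\xi_{n+t}=V_n-\beta^nV_{2n},\qquad
L_n(v):=\Theta_n+\frac{\beta^n\pi_{\Theta_n}(v)}{S_n^z}.
\]
By Chebyshev's inequality, each of $|V_n|$, $|V_{2n}|$, $|V_n^\circ|$ exceeds $n$ with probability $O(n^{-2})$. Since $S_n\to X$ and $z\ne0$, the event $\Omega_n:=\{|S_n^z|\ge1/n,\ |\Theta_n|\le n\}\in\F_n$ holds eventually. By \eqref{eq:ident}, eventually
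\begin{equation}\label{eq:close}
|\Theta-\Theta_n|\le n^2\lambda^n .
\end{equation}
The same identity gives
\[
\Theta-L_n(V_n^\circ)=\beta^n\pi_{\Theta_n}(V_n)\Big(\frac1z-\frac1{S_n^z}\Big)+\frac{\beta^{2n}\pi_{\Theta_n}(V_{2n})}{S_n^z}.
\]
Consequently, for all large $n$,
\begin{equation}\label{eq:lin}
|\Theta-L_n(V_n^\circ)|\le\lambda^{3n/2}\quad\text{on }\Omega_n\cap\{|V_n|\le n,\ |V_{2n}|\le n\}.
\end{equation}

For $0\le k\le n$ let $m_{k,n}:=\mathcal L(V_n^\circ\mid\xi_{k+1},\dots,\xi_n)$. Thus $m_{n,n}$ is the unconditional law. Let $\tilde m_{k,n}$ be the restriction of $m_{k,n}$ to
\[
F_{k,n}:=\big\{v:\ |v|\le n,\ \ m_{k,n}(B(v,\lambda^l))\le\lambda^{sl-\delta n}\text{ for all integers }0\le l\le n/2\big\}.
\]

\begin{lemma}\label{lem:frost}
Eventually, $V_n^\circ\in F_{k,n}$ for all $0\le k\le n$.
\end{lemma}
\begin{proof}
For $n\le j\le2n$ let $\mu_j:=\PP(V_n^\circ\in\cdot\,,\ |V_{2n}|\le n\mid\F_j)$. Since $m_{k,n}$ is $\F_j$-measurable, Lemma \ref{lem:cover} gives
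\[
\E\bigg[\one\{|V_{2n}|\le n\}\frac{m_{k,n}(B(V_n^\circ,\lambda^l))}{\mu_j(B(V_n^\circ,\lambda^l))}\bigg]\le9 .
\]
There are $O(n^3)$ triples $(j,k,l)$. By Markov's inequality and Borel--Cantelli, eventually every triple satisfies
\[
m_{k,n}(B(V_n^\circ,\lambda^l))\le n^5\mu_j(B(V_n^\circ,\lambda^l))\le n^5m_j(B(V_j,2\lambda^{l+n-j})).
\]
The second inequality holds because $2n\lambda^n\le\lambda^l$ and $V_n-\beta^{j-n}V_j$ is $\F_j$-measurable.

By Lemma \ref{lem:dim}(ii), there is an $M$ such that $\sup_rr^{-s}m_0(B(V_0,r))\le M$ with positive probability. We can therefore choose $j\ge n$, with $j-n=o(n)$, such that $m_j(B(V_j,r))\le Mr^s$ for all $r$. The last display is then at most $\lambda^{sl-\delta n}$ eventually.
\end{proof}

For $0\le\sigma<1$ consider the property
\begin{equation}\tag{$P_\sigma$}
\sup_{r>0}r^{-\sigma}\eta(B(\Theta,r))<\infty\quad\text{almost surely}.
\end{equation}
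It is trivial for $\sigma=0$. Define
\[
e_{k,n}(\theta,R):=\int_{R\le|u|\le2R}\big|\widehat{\pi_\theta\tilde m_{k,n}}(u)\big|^2du .
\]
The next lemma adapts the Fourier bound on exceptional directions of \citet{Fal} to the random direction $\Theta_n$.

\begin{lemma}\label{lem:fourier}
Suppose $(P_\sigma)$ holds. Eventually, for all $n/2\le k\le n$ and all $R\in\{1,2,4,\dots\}$ with $R\le\lambda^{-n/3}$,
\[
e_{k,n}(\Theta_n,R)\le\lambda^{-2\delta n}R^{2-s-\sigma}.
\]
\end{lemma}
\begin{proof}
Let $M$ be so large that $\PP(h_0\le M)>0$, and put
\[
A:=\{\theta:|\theta|\le M,\ \eta(B(\theta,r))\le Mr^\sigma\text{ for all }r>0\}.
\]
Since $\eta(A)\to1$ as $M\to\infty$, it suffices to argue on $\{\Theta\in A\}$.

\emph{Step 1: a deterministic bound.} Write $\tilde m=\tilde m_{k,n}$. Majorize the indicator of the disc of radius $2(M+4)$ by a nonnegative integrable function whose Fourier transform is supported in the unit disc. Rescaling shows that every signed measure $\mu$ with $|\mu|\le\tilde m$ satisfies
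\begin{equation}\label{eq:L2}
\int_{|\zeta|\le2(M+4)R}|\hat\mu(\zeta)|^2d\zeta\le CR^2\int\tilde m(B(v,1/R))\,\tilde m(dv)\le C\lambda^{-\delta n}R^{2-s}.
\end{equation}
Let $J$ range over the cells of a grid of mesh $1/R$ that meet $[-M-1,M+1]$. Let $3J$ be the concentric interval of length $3/R$. Every $C^1$ function $g$ satisfies
\[
\sup_{3J}|g|^2\le C\int_{3J}\big(R|g|^2+R^{-1}|g'|^2\big).
\]
Apply this to $g(\theta)=\widehat{\tilde m}(u,-\theta u)$, where $R\le|u|\le2R$. We have $|g'(\theta)|\le2Rn|\hat\mu(u,-\theta u)|$ with $\mu(dv)=n^{-1}v_2\tilde m(dv)$. Sum over $J$, integrate over $u$ and substitute $\zeta=(u,-\theta u)$, which has Jacobian $|u|\ge R$. By \eqref{eq:L2},
\begin{equation}\label{eq:sumJ}
\sum_J\sup_{\theta\in3J}e_{k,n}(\theta,R)\le Cn^2\lambda^{-\delta n}R^{2-s}.
\end{equation}

\emph{Step 2: the distribution of the direction.} Define
\[
U_j:=\big\{\PP(\Theta\in A,\ |\Theta-\Theta_j|\le j^2\lambda^j\mid\F_j)\ge\tfrac12\big\}\in\F_j .
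\]
By \eqref{eq:close}, the indicators of the inner events converge to $\one\{\Theta\in A\}$ almost surely. So do their conditional expectations, by dominated convergence along a filtration (Hunt's lemma). On $\{\Theta\in A\}$, therefore, $U_j$ holds for all large $j$.

Let $2n/5\le j\le n/2$, with $n$ so large that $j^2\lambda^j\le\lambda^{n/3}\le1/R$. On $U_j$ the point $\Theta_j$ lies in one of the cells $J$. Moreover,
\begin{equation}\label{eq:cell}
\PP(U_j,\ \Theta_j\in J)\le2\eta(A\cap3J)\le CR^{-\sigma}.
\end{equation}

\emph{Step 3: decoupling.} Let $J_j$ be the cell containing $\Theta_j$. The function $e_{k,n}$ depends only on $\xi_{k+1},\dots,\xi_n$. As $k\ge j$, it is independent of $\F_j$ under $\Q_j$. Thus \eqref{eq:decouple}, \eqref{eq:sumJ} and \eqref{eq:cell} give
\[
\E\Big[\one\{h_j\le M\}\one_{U_j}\sup_{\theta\in3J_j}e_{k,n}(\theta,R)\Big]\le Cn^2\lambda^{-\delta n}R^{2-s-\sigma}.
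\]
There are $O(n^3)$ triples $(j,k,R)$. By Borel--Cantelli, eventually the integrand is at most $\lambda^{-2\delta n}R^{2-s-\sigma}$ for all of them. Eventually some $j\in[2n/5,n/2]$ has $h_j\le M$, and $\Theta_n\in3J_j$ by \eqref{eq:close}. This proves the claim.
\end{proof}

\begin{lemma}\label{lem:boot}
$(P_\sigma)$ holds for every $0\le\sigma<1$.
\end{lemma}
\begin{proof}
Assume $(P_\sigma)$ and put $\sigma':=\min(1,\sigma+s-1)$. We prove $(P_{\sigma''})$ for every $\sigma''<\sigma'$. Since $s>1$, iteration from $\sigma=0$ then proves the lemma.

Let $\mu:=L_n\tilde m_{n,n}$ and $r:=2\lambda^{5n/4}$. Comparison with the Fej\'er kernel gives
\[
\int\mu(B(\theta,r))\,\mu(d\theta)\le Cr\int_{|u|\le1/r}|\hat\mu(u)|^2du .
\]
Rescale $u$ by $\lambda^n/|S_n^z|$ and sum Lemma \ref{lem:fourier} over $R\le C\lambda^{-n/4}$. Since $\max(0,2-s-\sigma)=1-\sigma'$, eventually
\begin{equation}\label{eq:energy}
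\int\mu(B(\theta,r))\,\mu(d\theta)\le Cn\lambda^{\sigma'n/4-2\delta n}.
\end{equation}

Let $\bar\eta$ be $\eta$ conditioned on $B(\Theta_n,2n^2\lambda^n)$, or zero if that ball is null. It is $\F_n$-measurable. Put $E_n:=\{h_n\le M,\ V_n^\circ\in F_{n,n}\}$, where $\PP(h_0\le M)>0$. By \eqref{eq:decouple}, Cauchy--Schwarz and Lemma \ref{lem:cover},
\begin{align*}
\E\big[\one_{E_n}\bar\eta(B(L_n(V_n^\circ),r))^{1/2}\mid\F_n\big]
&\le M\int\bar\eta(B(\theta,r))^{1/2}\mu(d\theta)\\
&\le3M\Big(\int\mu(B(\theta,r))\,\mu(d\theta)\Big)^{1/2}.
\end{align*}
Let $E_n':=E_n\cap\{\bar\eta(B(L_n(V_n^\circ),r))>\lambda^{\sigma'n/4-3\delta n}\}$. By \eqref{eq:energy}, $\PP(E_n'\mid\F_n)\le n^{-2}$ eventually. Apply Borel--Cantelli to the events $E_n'\cap\{\PP(E_n'\mid\F_n)\le n^{-2}\}$. It follows that only finitely many $E_n'$ occur.

Combine this with Lemma \ref{lem:frost}, \eqref{eq:close} and \eqref{eq:lin}. Eventually, whenever $h_n\le M$,
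\[
\eta(B(\Theta,\lambda^{5n/4}))\le\lambda^{\sigma'n/4-3\delta n}\,\eta(B(\Theta,3n^2\lambda^n)).
\]
Such $n$ have gaps $o(n)$. Therefore $\sigma_*:=\liminf_{r\to0}\log\eta(B(\Theta,r))/\log r$ satisfies
\[
\tfrac54\sigma_*\ge\sigma_*+\tfrac14\sigma'-3\delta .
\]
Hence $\sigma_*\ge\sigma'-12\delta$ almost surely. As $\delta>0$ was arbitrary, $\sigma_*\ge\sigma'$, which gives $(P_{\sigma''})$.
\end{proof}

The measures $m_{k,n}$ ignore the innovations up to time $k$. We now bound the error this causes. Let $\chi_{k,n}$ be the value of $\He$ between the conditional laws of $(\xi_{n+1},\dots,\xi_{2n})$ given $\F_n$ and given $(\xi_{k+1},\dots,\xi_n)$. It is $\F_n$-measurable. Put $n_i:=\lfloor100\cdot1.05^i\rfloor$.

\begin{lemma}\label{lem:forget}
Almost surely, $\sum_i\min_{n_i/2\le k\le3n_i/4}\chi_{k,n_i}<\infty$.
\end{lemma}
\begin{proof}
The likelihood ratios $\ell_t:=\E_{\Q_0}[h_0\mid\F_t]$, $t\ge0$, form a nonnegative $\Q_0$-martingale. So $\ell^*:=\sup_t\ell_t$ is finite almost surely under $\Q_0$, and hence under $\PP$. The numbers $c_t:=\E_{\Q_0}\ell_t^{1/2}\in[0,1]$ are nonincreasing.

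Let $0\le t<u$. The $\Q_0$-law of $(\xi_{t+1},\dots,\xi_u)$ given $\F_t$ is its $\PP$-law given $(\xi_1,\dots,\xi_t)$. Relative to this law, its $\PP$-law given $\F_t$ has density $\ell_u/\ell_t$. The value of $\He$ between the two is thus
\[
\psi_{t,u}:=2-2\E_{\Q_0}\big[(\ell_u/\ell_t)^{1/2}\mid\F_t\big],
\qquad\text{and}\qquad
\E\big[\ell_t^{-1/2}\psi_{t,u}\big]=2(c_t-c_u).
\]
By stationarity, $\chi_{k,n}=\psi_{n-k,2n-k}\circ\tau^k$. Choose $M$ with $\PP(\ell^*\le M)>0$. Then
\[
\E\bigg[\frac1n\sum_{n/2\le k\le3n/4}\one\{\ell^*\circ\tau^k\le M\}\,\chi_{k,n}\bigg]\le2\sqrt M\,\big(c_{\lfloor n/4\rfloor}-c_{2n}\big).
\]
The right side is summable along $n=n_i$, since the intervals $[\lfloor n_i/4\rfloor,2n_i]$ have bounded overlap. So the expressions in brackets are almost surely summable. By the ergodic theorem, eventually at least $\PP(\ell^*\le M)\,n/5$ of the indicators equal one. The minimum of $\chi_{k,n}$ is then at most a constant times the expression in brackets.
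\end{proof}

\begin{proposition}\label{prop:ac}
If $d>1$, then $\eta$ is absolutely continuous.
\end{proposition}
\begin{proof}
Choose $\sigma<1$ with $\gamma:=s+\sigma-2\in(0,1)$, and take $\delta:=\gamma/50$. By Lemma \ref{lem:boot}, Lemma \ref{lem:fourier} applies with this $\sigma$.

Let $r_i$ be the power of two in $(\lambda^{1.05n_i}/2,\lambda^{1.05n_i}]$. For large $i$ we have $r_{i+1}\ge\lambda^{9n_i/8}$. For $t\in[0,1]$ let $T_i$ refer to the grid $t+r_i\mathbb Z$, and put
\[
\Delta_i(\mu):=\int_0^1\He(T_{i+1}\mu,T_i\mu)\,dt,\qquad
\Gamma_i(\mu,\mu'):=\int_0^1\He(T_{i+1}\mu,T_{i+1}\mu')\,dt .
\]
Let $\eta_i:=\mathcal L(\Theta\mid\F_{n_i})$. By Fubini's theorem and Lemma \ref{lem:crit}, it suffices to show that $\sum_i\Delta_i(\eta_i)<\infty$ almost surely.

The function $\Gamma_i^{1/2}$ is a pseudometric, $\Gamma_i\le\He$, and
\begin{equation}\label{eq:tri}
\Delta_i(\mu)^{1/2}\le\Delta_i(\mu')^{1/2}+2\Gamma_i(\mu,\mu')^{1/2}.
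\end{equation}
Write $n=n_i$, and let $k$ be the smallest minimizer in Lemma \ref{lem:forget}. It is $\F_n$-measurable. Put $\mu_i:=L_n\tilde m_{k,n}$. By \eqref{eq:tri}, it is enough to show that $\Gamma_i(\eta_i,\mu_i)$ and $\Delta_i(\mu_i)$ are almost surely summable.

\emph{Step 1: summability of $\Gamma_i(\eta_i,\mu_i)$.} We pass from $\eta_i$ to $\mu_i$ in three moves.

First replace $\Theta$ by $L_n(V_n^\circ)$. Two points at distance $w$ lie in different cells of grid $i+1$ for a fraction at most $w/r_{i+1}$ of the values of $t$. By \eqref{eq:lin}, the value of $\Gamma_i$ for this move is eventually at most
\[
2\lambda^{3n/8}+2\PP\big(\max(|V_n|,|V_{2n}|)>n\mid\F_n\big).
\]
These bounds have summable expectations.

Second, restrict $\mathcal L(V_n^\circ\mid\F_n)$ to $F_{k,n}$. This costs at most $\PP(B_i\mid\F_{n_i})$, where $B_i:=\{V_n^\circ\notin F_{k,n}\}$. We have $B_i\in\F_{2n_i}\subset\F_{n_{i+15}}$, and only finitely many $B_i$ occur by Lemma \ref{lem:frost}. Apply L\'evy's conditional Borel--Cantelli lemma to each residue class of $i$ modulo $15$. It gives $\sum_i\PP(B_i\mid\F_{n_i})<\infty$ almost surely.

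Third, replace this restricted law by $\tilde m_{k,n}$. The cost is at most $\chi_{k,n}$, which is summable by Lemma \ref{lem:forget}.

\emph{Step 2: summability of $\Delta_i(\mu_i)$.} Let $w(u):=(\sin(u/2)/(u/2))^2$. For any finite $\mu$,
\[
\int_0^1\|T_i\mu\|_2^2\,dt=\frac1{r_i}\iint\Big(1-\frac{|x-x'|}{r_i}\Big)^+\mu(dx)\mu(dx')=\frac1{2\pi}\int|\hat\mu(u)|^2w(r_iu)\,du .
\]
Since $T_{i+1}\mu-T_i\mu$ is orthogonal to $T_i\mu$,
\begin{align*}
\int_0^1\|T_{i+1}\mu-T_i\mu\|_2^2\,dt
&=\frac1{2\pi}\int|\hat\mu(u)|^2\{w(r_{i+1}u)-w(r_iu)\}\,du\\
&\le C\int|\hat\mu(u)|^2\min\{(r_iu)^2,\,1,\,(r_{i+1}u)^{-2}\}\,du .
\end{align*}
Eventually $T_i\mu_i$ and $T_{i+1}\mu_i$ are supported in an interval of length $Cn\lambda^n$. Bound $\He$ by the $L^1$ distance, apply Cauchy--Schwarz, and rescale $u$ by $\lambda^n/|S_n^z|$. Eventually,
\[
\Delta_i(\mu_i)^2\le Cn\int\big|\widehat{\pi_{\Theta_n}\tilde m_{k,n}}(u)\big|^2\min\{\lambda^{n/10}u^2,\,1,\,\lambda^{-n/4}u^{-2}\}\,du .
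\]
The Fourier transform is bounded by one. So the ranges $|u|\le1$ and $|u|>\lambda^{-n/3}$ contribute at most $C\lambda^{n/12}$ to the integral. On each remaining range $R\le|u|\le2R$, the minimum is at most $C(\lambda^{n/20}R)^\gamma$. By Lemma \ref{lem:fourier}, that range contributes at most
\[
C(\lambda^{n/20}R)^\gamma\,\lambda^{-2\delta n}R^{-\gamma}=C\lambda^{\gamma n/100}.
\]
There are $O(n)$ such ranges. Hence $\Delta_i(\mu_i)\le Cn\lambda^{\gamma n/200}$ eventually, which is summable.
\end{proof}

\subsection{Singularity at and below the Threshold}

\begin{proposition}\label{prop:sing}
If $d\le1$, then $m$ is concentrated on a Borel set of $\sigma$-finite length, and $\eta$ is singular.
\end{proposition}
\begin{proof}
The first claim follows from Lemma \ref{lem:dim}(iii), \eqref{eq:f} and (G2). A regular $C^1$ arc is locally a graph over one of the axes. Since $m$ is a product of two atomless measures, such arcs are $m$-null by Fubini's theorem. By (G3),
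\begin{equation}\label{eq:bes}
\pi_\theta m\text{ is singular for Lebesgue-almost every }\theta .
\end{equation}

Suppose $\eta$ is not singular. We magnify it at a typical point to contradict \eqref{eq:bes}. There is a Borel set $A$ with $\eta(A)>0$ on which $\eta$ has a bounded density. By (G1), almost surely on $\{\Theta\in A\}$ we have $\eta(B(\Theta,r))=O(r)$ as $r\to0$. Since $z\ne0$, also $m(B(V_0,r))\le\eta(B(\Theta,Cr))$ for small $r$, with $C$ depending on $X$. By \eqref{eq:f}, $D<\infty$ on $\{\Theta\in A\}$. We may therefore choose $M$, larger than the bound on the density, such that
\[
K:=\{\Theta\in A,\ \ f\le M,\ \ M^{-1}\le D\le M,\ \ |z|>M^{-1}\}
\]
has positive probability. This event is determined by $\F_0$ and $X$.

By Lemma \ref{lem:dim}(iii), $(d\nu_n/d\nu_0)(X)\le M^2|\rho|^n$ on $K\cap\tau^{-n}K$. Let $\psi\ge0$ be an $\F_n$-measurable random function on $\R$. Pass successively from $\nu_n$ to $\nu_0$, to the unconditional law of $X$, and to Lebesgue measure. This gives
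\[
\E[\psi(\Theta)\one_{K\cap\tau^{-n}K}\mid\F_n]\le M^3|\rho|^n\int_A\psi\,d\eta\le M^4|\rho|^n\int\psi(\theta)\,d\theta .
\]
For continuous, compactly supported $\phi\ge0$ on $\R^2$, take
\[
\psi(\theta)=\one\{|S_n^z|>M^{-1}\}\,\phi\big(\Theta_n,\rho^nS_n^z(\theta-\Theta_n)\big).
\]
By \eqref{eq:ident},
\[
\E\big[\one\{|S_n^z|>M^{-1}\}\,\phi(\Theta_n,\pi_\Theta(V_n))\,\one_{K\cap\tau^{-n}K}\big]\le M^5\,\E\int\phi(\Theta_n,u)\,du .
\]

Let $n\to\infty$. We have $S_n^z\to z$ and $\Theta_n\to\Theta$ almost surely. Since $\tau$ is mixing, $(V_0,\one_K)\circ\tau^n$ is asymptotically independent of $(X,\one_K)$. Put $\eta_K:=\PP(\Theta\in\cdot\,,K)$ and $m_K:=\PP(V_0\in\cdot\,,K)$. In the limit,
\[
\iint\phi(\theta,u)\,(\pi_\theta m_K)(du)\,\eta_K(d\theta)\le M^5\iint\phi(\theta,u)\,du\,\eta(d\theta).
\]
As $\phi$ is arbitrary, $\pi_\theta m_K$ is absolutely continuous for $\eta_K$-almost every $\theta$. But $0\ne m_K\le m$, and $\eta_K$ is nonzero and absolutely continuous. This contradicts \eqref{eq:bes}.
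\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}
By Lemma \ref{lem:atoms}, the independent variables $y$ and $z$ have no atoms. Hence \eqref{eq:limit} holds and $y/z$ has no atoms. The law of $(y,z)$ is a translate of $m$.

If (ii) holds, then $d>1$. Proposition \ref{prop:ac} gives (i). Lemma \ref{lem:dim}(ii), \eqref{eq:f} and (G2) give (iii). If (ii) fails, Proposition \ref{prop:sing} shows that (iii) fails and that $y/z$ is singular, so (i) fails too. \qed

\subsection{Proofs of Section \ref{sec:imp}}

\subsubsection{Proof of Corollary \ref{cor:finite}}
Assumption \ref{ass:stat} holds, and Lemma \ref{lem:suff} gives Assumption \ref{ass:ac}. Two innovation sequences with different first terms give values of $z$ at distance at least $b-a/(|\rho|-1)>0$. Thus $z$ determines $\epsilon_1$, and $I_z=H$. The entropy rate is invariant under time reversal, so also $I_y=H$. Since $H>0$, Lemma \ref{lem:atoms} gives Assumption \ref{ass:nd}. Apply Theorem \ref{thm:main}. \qed

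\subsubsection{Proof of Corollary \ref{cor:dice}}
All three assumptions hold by Lemmas \ref{lem:suff}--\ref{lem:atoms}. For $|\rho|>N$, apply Corollary \ref{cor:finite} with $H=\log N$ and $a/b=N-1$.

For $|\rho|\le N$, choose $n$ with $N\le|\rho|^n<N^2$, and put $s:=\log N/(n\log|\rho|)>1/2$. Fixing the first $l$ terms of $\sum_{j\ge0}\beta^{nj}\epsilon_{nj+1}$ confines this sum to one of $N^l$ equally likely intervals. They have disjoint interiors and length proportional to $|\beta|^{nl}$. The sum therefore gives mass at most $Cr^s$ to any interval of length $r$. Adding an independent variable preserves this bound, so it holds for $z$, and likewise for $y$. Thus $(y,z)$ gives mass at most $Cr^{2s}$ to any ball of radius $r$. Since $2s>1$, (G2) gives condition (iii) of Theorem \ref{thm:main}. \qed

\subsubsection{Proof of Theorem \ref{thm:near}}
The informations are unchanged by shifting or rescaling the innovations, and they do not depend on $x_0$. So take $\E\epsilon_t=0$, $\omega=1$ and $x_0=0$. Let $\rho\downarrow1$ along any sequence. Put $n:=\lceil1/\log\rho\rceil$ and
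\[
Y:=n^{-1/2}\sum_{t=1}^n\beta^{t-1}\epsilon_t,\qquad Z:=n^{-1/2}z .
\]
Stationarity, the chain rule and the data processing inequality give
\begin{equation}\label{eq:chain}
nI_z=I(\epsilon_1,\dots,\epsilon_n;z\mid\epsilon_t,\,t\le0)\ge I(Y;Z\mid\epsilon_t,\,t\le0).
\end{equation}

By summation by parts and the bound $\operatorname{var}(\sum_{t=1}^j\epsilon_t)\le Cj$, the terms of $Z$ with $t>Ln$ have a sum of $L^2$ norm at most $Ce^{-L}$. Summation by parts and the invariance principle then give
\[
(Y,Z)\overset D\to\Big(\int_0^1e^{-u}\,dW(u),\ \int_0^\infty e^{-u}\,dW(u)\Big),
\]
where $W$ is standard Brownian motion. This Gaussian pair has mutual information $\frac12\log e^2=1$.

Any fixed number of initial terms is negligible in $(Y,Z)$. By $\alpha$-mixing, the pair is therefore asymptotically independent of $(\epsilon_1,\dots,\epsilon_k)$ for each fixed $k$. Bounded functions of such blocks are dense in $L^1(P_+)$. So the same convergence holds under every probability law that is absolutely continuous with respect to $P_+$. By Assumption \ref{ass:ac}, this includes the conditional law given almost every past.

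Mutual information is lower semicontinuous under weak convergence. Fatou's lemma and \eqref{eq:chain} thus give $\liminf nI_z\ge1$, that is,
\[
\liminf_{\rho\downarrow1}\frac{I_z}{\log\rho}\ge1 .
\]
By stationarity, the time-reversed process also satisfies the invariance principle. Hence the same bound holds for $I_y$. For all $\rho$ close enough to one, both informations exceed $\frac12\log\rho$. Lemma \ref{lem:atoms} then gives Assumption \ref{ass:nd}, and Theorem \ref{thm:main} applies. \qed

\end{document}
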